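# Lock-Free Partitioned Training of Deep Neural Networks with Dropout: Finite-Time Guarantees under Every Bounded-Delay Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partitioned asynchronous stochastic subgradient method (PASSM) of Kungurtsev, Egan, Chatterjee and Alistarh, each core owns a block of a shared model and updates it with momentum and without locks. On nonsmooth networks, the existing analysis gives no rate and points only to block-wise stationarity. We remove both limitations, without changing the algorithm, for deep networks trained with weight decay and continuous dropout. For ReLU and leaky ReLU networks, any partition and any adaptive schedule with bounded delays, PASSM reaches a block-wise $(\delta,\epsilon)$-Goldstein stationary point in $\tilde O(\delta^{-1}\epsilon^{-3})$ updates.

For leaky ReLU networks, every block-wise stationary point is a point of differentiability with zero gradient, although the objective is nonsmooth. At depth $D$, PASSM makes every Clarke subgradient at its iterate smaller than $\epsilon$ in $\tilde O(\epsilon^{-(D+4)})$ updates. With fixed momentum and diminishing steps, the subgradients of bounded runs tend to zero with probability one. The constants are polynomial in the network size at fixed depth, and no overparametrization is needed.

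## 1 Introduction

A natural way to train a network on parallel hardware is to give each layer to a different core. No two cores write to the same location, so no locks are needed. The price is that different layers are differentiated at different parameter vectors. For a smooth objective, this discrepancy vanishes with the step size. Near a ReLU kink it does not, since two cores may keep reading opposite sides of the kink.

The theory of asynchronous block methods therefore mostly concerns smooth objectives, possibly with a block-separable nonsmooth term [1, 2]. For nonseparable objectives, rates are known for randomly sampled coordinates without delays, under convexity or weak convexity [3].

For general Lipschitz objectives, Zhang et al. [4] gave finite-time guarantees for Goldstein stationarity. Cutkosky, Mehta and Orabona [5] obtained the stochastic rate $O(\delta^{-1}\epsilon^{-3})$, and Kornowski [6] showed that it is tight even with exact gradients. These algorithms, like the momentum variant in [7], are sequential and randomize their query points. Small subgradients cannot be guaranteed in this class [4], and even approaching a point that has one can take exponential time [8]. Chzhen and Schechtman [9] give dimension-dependent rates for the sequential subgradient method on semialgebraic functions.

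The closest work is that of Kungurtsev, Egan, Chatterjee and Alistarh [10], who introduced PASSM and related its iterates to a differential inclusion. They describe a trade-off. Their full-vector method uses locks and targets Clarke stationary points, whereas PASSM is faster but targets only block-wise stationary ones. They manage this trade-off by a heuristic that alternates the two methods. In general, even descent can fail for PASSM (Section 4), so a positive result must use some property of the training problem.

We show that dropout supplies such a property when its multipliers have a continuous law, as proposed in [11, Section 10] and [12]. The noise may be arbitrarily weak. Unlike additive randomized smoothing [13], it leaves the objective nonsmooth and not weakly convex. The argument has three parts.

1. **Dropout moves the kinks onto coordinate hyperplanes.** A small relative change in a parameter can be absorbed by one multiplier. As a result, the $j$-th partial derivative can jump only where $x_j=0$.
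2. **Momentum makes these kinks cheap to cross.** A coordinate with slowly varying velocity cannot both stay near zero and move quickly. This bound holds pathwise, so the schedule may be adversarial.
3. **Weight decay removes the remaining kinks at stationary points.** It balances the incoming and outgoing weights of each unit. In a leaky network, a unit that sits on its kink with positive probability then has no outgoing weight.

To our knowledge, the results are the first finite-time guarantees for PASSM on nonsmooth deep networks, and the first to show that it attains full stationarity on such networks.

## 2 Problem Formulation

Consider a network with layers $0,\dots,D$, where $D\ge2$. Layer $0$ holds the inputs, layer $D$ holds the outputs, and the other layers are hidden. Edges go from lower to higher layers and may skip layers. The vector $x\in\mathbb R^n$ collects a weight $w_{v'v}$ for each edge and a bias $b_v$ for each non-input unit.

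A sample $\xi=(A,y,\chi)$ consists of a data point $(A,y)$ and, independently, i.i.d. dropout multipliers $\chi_v$ for the input and hidden units. The forward pass is
$$
z_v=b_v+\sum_{v'\to v}w_{v'v}o_{v'},\qquad o_v=\chi_vh_v,
$$
where $h_v=A_v$ for inputs and $h_v=\sigma(z_v)$ for hidden units. Here $\sigma(z)=\max\{z,\alpha z\}$ with $\alpha\in[0,1)$. We minimize
$$
f(x)=\mathbb E\,\ell(z_{\rm out};y)+\tfrac\mu2\|x\|^2 .
$$
Let $g(x;\xi)$ be the output of backpropagation, including the term $\mu x$, with the convention $\sigma'(0)=\alpha$. Write $\bar g(x)=\mathbb E\,g(x;\xi)$. The results also hold for minibatch averages.

**Assumption 2.1.** For some $\kappa\ge1$:

(i) $\|A\|_\infty\le\kappa$ and $\kappa^{-1}\le\mu\le\kappa$. The loss is nonnegative, its gradient is $\kappa$-Lipschitz, and $\ell(0;y),\|\nabla\ell(0;y)\|\le\kappa$.

(ii) $|\chi_v|\le\kappa$. Apart from a possible atom at zero, $\chi_v$ has a density bounded by $\kappa$. For all $t>0$, $d_{TV}(\chi_v,t\chi_v)\le\kappa|\ln t|$.

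Any compactly supported density of bounded variation satisfies (ii), because scaling is a translation in logarithmic coordinates. Examples are uniform multipliers, truncated Gaussian multipliers, and Bernoulli dropout with a small uniform jitter on the retained units.

The next assumption is used only to obtain full stationarity.

**Assumption 2.2.** The slope satisfies $\alpha\ge\kappa^{-1}$, the multipliers have no atom, and $\mathbb E|A_v|^{-1/2}\le\kappa$ for every input $v$.

The last condition holds, for some $\kappa$, for any finite data set without zero entries.

The coordinates are partitioned arbitrarily into blocks $I_1,\dots,I_p$, one for each core. We write $x_I$ for $x$ with its entries outside $I$ set to zero. Algorithm 1 is PASSM, with the buffer of [10] rescaled by $\beta=1-m$.

> **Algorithm 1: PASSM for core $i$.** Start with $u_{I_i}=0$. For $t=1,2,\dots$:
>
> 1. Read the shared model without a lock, obtaining $\hat x$.
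> 2. Draw a fresh sample $\xi$ and compute $g(\hat x;\xi)_{I_i}$.
> 3. In private memory, set $u_{I_i}\leftarrow mu_{I_i}+\beta\,g(\hat x;\xi)_{I_i}$.
> 4. In shared memory, set $x_{I_i}\leftarrow x_{I_i}-\gamma_tu_{I_i}$.

We number the writes $k=0,1,\dots$. Write $k$ uses the read $\hat x^k$ and the estimate $g^k$, modifies the block $I^k$, and turns $(x^k,u^k)$ into $(x^{k+1},u^{k+1})$. Put $x^k=x^0$ for $k<0$.

**Assumption 2.3.** For some integer $\tau\ge1$, each $\hat x^k_j$ is one of $x_j^{k-\tau},\dots,x_j^k$, and each core writes at least once in any $\tau$ consecutive writes. Each sample is independent of everything that happened before it was drawn.

The schedule is otherwise arbitrary. It may depend on the whole past, including gradients that have been computed but not yet written.

Let $\partial f$ be the Clarke subdifferential, and let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial f(x')$.

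**Definition 2.1.** A point $x$ is *block-wise $(\delta,\epsilon)$-stationary* if there are $G^1,\dots,G^p\in\partial_\delta f(x)$ with $\|\sum_iG^i_{I_i}\|\le\epsilon$. It is *block-wise stationary* if this holds with $\delta=\epsilon=0$.

### 2.1 Regularity of the Objective

Let $Q_R=[-R,R]^n$ with $R\ge1$. Throughout, $K$ denotes a quantity bounded by a polynomial in $n,\kappa,R$, where the polynomial depends only on $D$. Its value may change from line to line. For $s\in[\frac12,1)$, define
$$
\omega_s(t)=(1-s)^{-D}\min\{1,t\}^s,\qquad t\in[0,\infty].
$$

**Lemma 2.1.** Under Assumption 2.1, there are constants $1\le B\le L\le K$ such that the following hold on $Q_R$, for all $i,j$, all $h\neq0$ and all $s\in[\frac12,1)$.

(a) $\|g(x;\xi)\|\le B$ and $\bar g(x)\in\partial f(x)$.

(b) $f(x')-f(x)=\int_0^1\langle\bar g(x+t(x'-x)),x'-x\rangle\,dt$.

(c) $\|\bar g(x+he_i)-\bar g(x)\|\le L\,\omega_s(|h|/|x_i|)$.

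(d) $|\bar g_j(x+he_i)-\bar g_j(x)|\le3L\,\omega_s(|h|/|x_j|)$.

The singularities allowed by the lemma do occur. If all incoming weights of a hidden unit vanish, $f$ can have a convex or a concave kink at $b_v=0$.

## 3 Main Convergence Results

The proofs are in Appendix B. The first theorem includes plain ReLU networks.

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.3 hold, and fix $x^0$ and $\delta,\epsilon,q\in(0,1)$. Set
$$
\Delta=\max\{1,f(x^0)\},\qquad R=1+\sqrt{\frac{12\Delta}{\mu q}},\qquad\eta=\frac{q\epsilon}{100\tau},
$$
and take $B,L$ from Lemma 2.1. Run PASSM with $m=1-\beta$ and constant step $\gamma=\beta\delta/\epsilon$, where $\beta>0$ is small enough that
$$
\beta W\le\frac{\eta^2}4,\qquad W=1400\,n^2\tau^2LB\Lambda^{D+1},\qquad\Lambda=2+\ln\Big(1+\frac R{\gamma\beta}\Big).\tag{1}
$$
Let $T=\lceil\Delta/(\gamma\eta^2)\rceil$, and draw $k$ uniformly from $\{0,\dots,T-1\}$, independently of the run. With probability at least $1-q$, the iterate $x^k$ lies in $Q_R$ and is block-wise $(\delta,\epsilon)$-stationary. One can choose $\beta$ so that
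$$
T=\tilde O\!\left(\frac{n^2\tau^6LB\Delta}{q^4\,\delta\,\epsilon^3}\right),
$$
where $\tilde O$ hides logarithmic factors at fixed depth.

The second theorem bounds the gap between block-wise and full stationarity. It holds for every partition, including the partition into single coordinates.

**Theorem 3.2.** Suppose Assumption 2.1 holds. Let $x\in Q_R$ be block-wise $(\delta,\epsilon)$-stationary, with $\delta,\epsilon\in(0,1]$. Then every $G\in\partial f(x)$ satisfies the following.

(i) For all $j$, $|x_jG_j|\le K(\epsilon+\delta^{2/3})$. Moreover $\|G\|\le\epsilon+K\sqrt{\delta/b_{\min}}$, where $b_{\min}$ is the smallest absolute value of a hidden bias.

(ii) If Assumption 2.2 holds and $\delta\le\epsilon^{D+1}$, then $\|G\|\le K\epsilon$.

In particular, a block-wise stationary point has $\partial f(x)=\{0\}$ if Assumption 2.2 holds, or if no hidden bias is zero.

Combining Theorems 3.1 and 3.2(ii), and replacing $\epsilon$ by $\epsilon/K$, gives a guarantee on the subgradients at the iterate itself.

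**Corollary 3.1.** Under Assumptions 2.1–2.3, for all $\epsilon,q\in(0,1)$ there are $m$, $\gamma$ and $T=\tilde O(K\tau^6\Delta q^{-4}\epsilon^{-(D+4)})$ such that, for every schedule and for $k$ uniform in $\{0,\dots,T-1\}$,
$$
\mathbb P\Big(\max_{G\in\partial f(x^k)}\|G\|\le\epsilon\Big)\ge1-q .
$$

The last theorem treats the regime of [10], with fixed momentum and diminishing steps driven by local counters.

**Theorem 3.3.** Suppose Assumptions 2.1 and 2.3 hold. Let the data set be finite, the loss real analytic, and the multiplier density piecewise analytic, with finitely many pieces that extend analytically past their endpoints. Take any $m\in[0,1)$ and $\gamma_t=\gamma_1t^{-a}$, with $\gamma_1>0$ and $a\in(\frac12,1]$.

Almost surely on the event that the iterates are bounded, $f(x^k)$ converges and all limit points are block-wise stationary. If Assumption 2.2 also holds, then $\max_{G\in\partial f(x^k)}\|G\|\to0$ on that event.

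The exponents of $\delta$ and $\epsilon$ in Theorem 3.1 equal those of the optimal sequential methods for Lipschitz functions [5, 6], and boundedness of the iterates is part of its conclusion. Under Assumption 2.2, the trade-off in stationarity described in [10] disappears: the lock-free method reaches true critical points without any full-vector updates.

## 4 Examples without Dropout

Both descent and full stationarity can fail when kinks couple different blocks.

**Failure of descent.** Let
$$
f(x)=|x_1-x_2|+\tfrac14|2x_3-x_1-x_2|,\qquad x^0=(0,0,1).
$$
Use exact subgradients with $\operatorname{sign}(0)=1$. Three cores own one coordinate each and write cyclically with no delay.

Core 1 sees the partial derivative $3/4$ and makes $x_1<x_2$. Core 2 therefore also sees $3/4$ and restores $x_1=x_2$. Core 3 sees $1/2$. Round $t$ thus increases $2x_3-x_1-x_2$ by $\gamma_t(1-m^t)/2$.

For every momentum and every nonsummable step sequence, $f(x^k)\to\infty$, although $f$ is convex and nonnegative. No iterate is block-wise $(\frac12,\frac13)$-stationary, since the third partial derivative equals $1/2$ within distance $1/2$ of each.

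**Failure of Theorem 3.2(ii).** Take a chain with one unit per layer, $D=3$, $0<\alpha<\frac12$, $\mu=1$ and $\chi\equiv1$. Use $\ell(z;y)=(z-y)^2$ and the two equally likely data points $(\frac3{20},-3)$ and $(\frac25,25)$. At
$$
(w_1,b_1,w_2,b_2,w_3,b_3)=(5,0,4,-3,5,-1),
$$
the only active kink is that of the second hidden unit on the first data point. Direct computation gives
$$
\partial f=\big\{(6c-3,\ 40c-20,\ \tfrac{15}2c-6,\ 10c-8,\ 0,\ 0):c\in[\alpha,1]\big\}.
$$
The first layer's entries vanish at $c=\frac12$, and the second layer's vanish at $c=\frac45$. The point is layer-wise stationary but not Clarke stationary.

## 5 Conclusion

With continuous dropout and weight decay, lock-free partitioned training of deep nonsmooth networks converges in polynomially many updates under every bounded-delay schedule. For leaky networks it reaches small subgradients at the iterate itself.

The results do not cover pure Bernoulli dropout, batch normalization or max-pooling. For plain ReLU, they leave a possible gap between block-wise and Clarke stationarity at points with a zero bias. The finite-time bounds require momentum close to one. Their dependence on $n$ and $\tau$ has not been optimized and does not establish a linear speedup.

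## A The Probabilistic Computation Model

Define the noise of write $k$ by $\zeta^k=(g^k-\bar g(\hat x^k))_{I^k}$. Under an adaptive schedule, these vectors need not be martingale differences. They become martingale differences when listed in the order in which the samples are drawn, as in the after-read labeling of [14].

In the setting of Theorem 3.1, let $S$ be the smaller of $2T$ and the first index with $\|x^k\|_\infty>R-1$. Since $\frac\mu2\|x^0\|^2\le\Delta$, we have $S\ge1$. Condition (1) gives $\gamma B\le1$. Hence, up to the creation of $x^S$, all iterates and reads lie in $Q_R$, and each core's buffer has norm at most $B$.

**Lemma A.1.** For fixed $k$ and $N\ge p$,
$$
\Big|\mathbb E\sum_{l<S}\langle\zeta^l,u^l\rangle\Big|\le2\beta B^2\,\mathbb ES,\qquad
\mathbb E\Big\|\sum_{k\le l<\min\{k+N,S\}}\zeta^l\Big\|\le6B\sqrt N .
$$

*Proof.* Just before a sample is drawn, the core's read and buffer are known, as are all completed writes. The sample's noise has conditional mean zero, conditional second moment at most $B^2$, and norm at most $2B$.

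Extend the first sum to all samples drawn before $x^S$ is created. The extended sum has mean zero, and it has at most one extra term per core. Each write increases the norm of a buffer by at most $\beta B$, so the extra terms total at most $2B\sum_i\|u^S_{I_i}\|\le2\beta B^2S$ in absolute value.

For the second sum, consider the samples drawn between the creation of $x^{\min\{k,S\}}$ and that of $x^{\min\{k+N,S\}}$. There are at most $N+p$ of them, so their total noise has expected norm at most $B\sqrt{N+p}$. At each endpoint, the pending samples belong to disjoint blocks and contribute at most $2B\sqrt p$. Finally, $\sqrt{N+p}+4\sqrt p\le6\sqrt N$. ∎

## B Proofs of the Theoretical Results

### B.1 Preliminaries

Let $\mathcal H_l$ be generated by the data point and the multipliers of the layers below $l$. The values $h_v$ in layer $l$ are $\mathcal H_l$-measurable.

**Lemma B.1.** Let $v$ be hidden, let $v'$ be a parent of $v$ in layer $l$, and let $s\in[\frac12,1)$. Then
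$$
\mathbb E|z_v|^{-s}\le\frac{K|b_v|^{-s}}{(1-s)^D},\qquad
\mathbb E\big[|z_v|^{-s}\mathbf 1_{\chi_{v'}\ne0}\mid\mathcal H_l\big]\le\frac{K|w_{v'v}h_{v'}|^{-s}}{(1-s)^D}.
$$

*Proof.* Let $Z_r$ be $b_v$ plus the contributions to $z_v$ from the layers below $r$. Condition on $\mathcal H_r$ and suppose $Z_r\ne0$. Then $Y=1-Z_{r+1}/Z_r$ is a linear form in at most $n$ independent multipliers. Scaling all of them gives $d_{TV}(Y,tY)\le n\kappa|\ln t|$. Hence, for $0<a<b$,
$$
\mathbb P(a<Y\le b)=\mathbb P(\tfrac baY>b)-\mathbb P(Y>b)\le n\kappa\ln\tfrac ba .
$$
Since $\ln\frac{1+t}{1-t}\le3t$ for $t\le\frac12$, we obtain, for all $t>0$,
$$
\mathbb P(|Z_{r+1}|\le t|Z_r|\mid\mathcal H_r)\le3n\kappa t.\tag{2}
$$
When $w_{v'v}h_{v'}\ne0$, the density bound for $\chi_{v'}$ gives
$$
\mathbb P(|Z_{l+1}|\le t|w_{v'v}h_{v'}|,\ \chi_{v'}\ne0\mid\mathcal H_l)\le2\kappa t.\tag{3}
$$

A bound $\mathbb P(|X|\le t,\ E)\le Ct$ for all $t$ implies
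$$
\mathbb E[|X|^{-s}\mathbf 1_E]\le\int_0^\infty\min\{1,Ct^{-1/s}\}\,dt=\frac{C^s}{1-s}.
$$
Apply this to (2) layer by layer. Start from $Z_0=b_v$ for the first claim, and from (3) for the second. At most $D$ factors occur. ∎

Write $c_v=\chi_v\sigma'(z_v)$ for hidden $v$. Backpropagation computes
$$
\lambda_{\rm out}=\nabla\ell(z_{\rm out};y),\qquad\lambda_v=c_v\sum_{v\to v'}w_{vv'}\lambda_{v'}.\tag{4}
$$
The entries of $g-\mu x$ are $\lambda_v$ for the bias $b_v$ and $o_{v'}\lambda_v$ for the weight $w_{v'v}$. On $Q_R$, all these quantities are bounded by $K$. For a fixed sample, $z$ and $o$ are $K$-Lipschitz in $x$. For fixed $y$, the vector $g$ is a $K$-Lipschitz function of $(x,o,c)$.

**Proof of Lemma 2.1.**

*Part (b).* Fix a sample. By induction over layers, each $z_v$ is piecewise polynomial along the segment. Split the segment into finitely many open pieces on which each $z_v$ either has a strict sign or vanishes identically. In both cases, the derivative of $\sigma(z_v)$ is $\sigma'(z_v)\dot z_v$. Backpropagation therefore gives the correct derivative along the segment outside finitely many points. Integrate and take expectations.

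*Part (c).* Let $\varrho=|h|/|x_i|$. If $\varrho\ge1$, the bound $2B$ suffices, so assume $\varrho<1$. Let $v$ be the unit for which $x_i$ is an incoming parameter. Quantities at $x+he_i$ carry a tilde.

If $v$ is an output, use the same sample at both points. Then $o$ and $c$ agree, and the two gradients differ by at most $K|h|\le K\varrho$.

If $v$ is hidden, use the same data point and the same multipliers at all other units, and condition on them. This fixes $z_v$ and $\tilde z_v$. Put $\rho=|\tilde z_v-z_v|/|z_v|$, with $0/0=0$.

Suppose $\rho\le\frac12$. Then $\tilde z_v=tz_v$ with $|t-1|=\rho$, so $\tilde h_v=th_v$ and the slopes agree. By Assumption 2.1(ii), the two multipliers at $v$ can be coupled, each with its correct law, so that
$$
\mathbb P(t\tilde\chi_v\ne\chi_v)\le\kappa|\ln t|\le2\kappa\rho .
$$
When $t\tilde\chi_v=\chi_v$, we have $\tilde o_v=o_v$, and so the rest of the forward pass is identical. The only changed entry of $c$ is $\tilde c_v=c_v/t$, which differs from $c_v$ by at most $2\kappa\rho$.

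In all other cases we use the bound $2B$. This gives
$$
\|\bar g(x+he_i)-\bar g(x)\|\le K\big(|h|+\mathbb E\min\{1,\rho\}\big)\le K(\varrho+\mathbb E\rho^s).
$$
If $x_i=b_v$, then $\rho=\varrho|b_v|/|z_v|$. If $x_i=w_{v'v}$, then $\rho=0$ when $\chi_{v'}h_{v'}=0$, and $\rho\le\kappa\varrho|w_{v'v}h_{v'}|/|z_v|$ otherwise. In both cases, Lemma B.1 gives $\mathbb E\rho^s\le K\omega_s(\varrho)$.

*Part (d).* If $i=j$ or $|h|>|x_j|$, use (c). Otherwise let $t=-|h|\operatorname{sign}(x_j)$ and $\omega=\omega_s(|h|/|x_j|)$, and consider
$$
M=f(x+he_i+te_j)-f(x+he_i)-f(x+te_j)+f(x).
$$
All four points lie in $Q_R$. Integrating along $e_i$, and applying (c) to the change in coordinate $j$, gives $|M|\le|h|L\omega$. Integrating along $e_j$ instead gives
$$
\big|M-t\,(\bar g_j(x+he_i)-\bar g_j(x))\big|\le2|h|L\omega .
$$
These two bounds imply (d).

*Part (a).* Boundedness was noted above. By (b) and (c), $f$ is $C^1$ with gradient $\bar g$ wherever no coordinate vanishes.

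To treat an arbitrary $x$, we perturb the biases, as in [15]. Define $x(t)$ by adding $t^D$ to every weight and output bias, and subtracting $t^{D-l}$ from each bias in hidden layer $l$. For small $t>0$, no coordinate of $x(t)$ vanishes. Each pre-activation in hidden layer $l$ changes by $-t^{D-l}+O(t^{D-l+1})<0$. Since $\sigma'$ is left-continuous, dominated convergence gives $\nabla f(x(t))\to\bar g(x)$. Hence $\bar g(x)\in\partial f(x)$. ∎

**Remark B.1.** Lemma 2.1 also holds when weights, or biases, are tied within layers, as in convolutions. For (c), change the copies of a parameter one at a time. The other arguments are unchanged, with $K$ now polynomial in the untied size. Theorem 3.1 therefore extends to this case, since its proof uses only that lemma and $f\ge\frac\mu2\|x\|^2$.

### B.2 Proof of Theorem 3.1

The main step is a pathwise chain rule for inconsistent reads.

**Lemma B.2.** For every realization,
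$$
\sum_{k<S}\big|f(x^{k+1})-f(x^k)-\langle\bar g(\hat x^k),x^{k+1}-x^k\rangle\big|\le1320\,n^2\tau^2LB\Lambda^{D+1}\gamma\beta S .
$$

*Proof.* For $k<S$, define
$$
a_j^k=|u_j^k|+2\tau\beta B,\qquad r_j^k=\gamma\tau a_j^k,\qquad\theta_j^k=\frac{r_j^k}{r_j^k+|x_j^k|}.
$$
A buffer entry changes by at most $2\beta B$ per write. Hence $|x_j^{k+1}-x_j^k|\le\gamma a_j^k$, and the points $\hat x^k,x^k,x^{k+1}$ lie in the box
$$
\mathcal B_k=\{x\in Q_R:|x_j-x_j^k|\le r_j^k\text{ for all }j\}.
$$
Take $s=1-1/\Lambda$. Since $\theta_j^k\ge e^{-\Lambda}$, we have $\omega_s(4\theta_j^k)\le11\Lambda^D\theta_j^k$.

*Step 1: one write.* We omit $k$ from $a,r,\theta$. Let $x$ and $x'=x+he_i$ lie in $\mathcal B_k$, so that $|h|\le2r_i$. For any coordinate $j$,
$$
\omega_s(2r_j/|x_j|)\le\omega_s(4\theta_j).
$$
This is trivial if $\theta_j\ge\frac14$, and otherwise it follows from $|x_j|\ge(r_j+|x_j^k|)/2$.

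If $a_j\le a_i$, apply Lemma 2.1(c). If $a_j>a_i$, then $|h|\le2r_j$, and we apply Lemma 2.1(d). Either way,
$$
a_j|\bar g_j(x')-\bar g_j(x)|\le33L\Lambda^D(a_i\theta_i+a_j\theta_j).
$$
Now integrate $\bar g$ from $x^k$ to $x^{k+1}$ using Lemma 2.1(b). Compare each point of the segment with $\hat x^k$ by changing one coordinate at a time. Summing over $i$ and $j$, the error of write $k$ is at most
$$
66\,nL\Lambda^D\gamma\sum_ja_j^k\theta_j^k.\tag{5}
$$

*Step 2: one coordinate over time.* Fix $j$. Put $r_0=2\gamma\tau^2\beta B$ and $\phi(t)=\operatorname{sign}(t)\ln(1+|t|/r_0)$, so that $|\phi|\le\Lambda$ on $[-R,R]$. Define
$$
J_l=u_j^{l+1}\big(\phi(x_j^l)-\phi(x_j^{l+1})\big).
$$
If $j\notin I^l$, then $J_l=0$. If $j\in I^l$, the mean value theorem gives
$$
J_l\ge\frac{\gamma(u_j^{l+1})^2}{r_0+\gamma|u_j^{l+1}|+|x_j^{l+1}|}.\tag{6}
$$
Summation by parts, with $u^0=0$, gives
$$
\sum_{l<S}J_l=\sum_{l<S}(u_j^{l+1}-u_j^l)\phi(x_j^l)-u_j^S\phi(x_j^S)\le4\Lambda\beta BS.\tag{7}
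$$

If $|u_j^k|\le2\tau\beta B$, then $a_j^k\theta_j^k\le4\tau\beta B$. Otherwise let $l<k$ be the latest write of coordinate $j$. Then $(x_j^k,u_j^k)=(x_j^{l+1},u_j^{l+1})$. Also $a_j^k\le2|u_j^k|$ and $r_j^k\ge r_0+\gamma|u_j^k|$, so (6) yields $a_j^k\theta_j^k\le4\tau J_l$.

Each $l$ serves at most $\tau$ values of $k$. By (7),
$$
\sum_{k<S}a_j^k\theta_j^k\le20\tau^2\Lambda\beta BS .
$$
Summing over $j$ and using (5) proves the lemma. ∎

**Energy estimate.** On the written block $I=I^k$,
$$
g_I^k=u_I^{k+1}+\frac m\beta(u^{k+1}-u^k).\tag{8}
$$
Taking the inner product with $u^{k+1}_I$ gives
$$
\langle g^k,u_I^{k+1}\rangle\ge\|u_I^{k+1}\|^2+\frac m{2\beta}\big(\|u^{k+1}\|^2-\|u^k\|^2\big).
$$
Since $x^{k+1}-x^k=-\gamma u_I^{k+1}$, we also have
$$
\langle\bar g(\hat x^k),x^{k+1}-x^k\rangle=-\gamma\langle g^k,u_I^{k+1}\rangle+\gamma m\langle\zeta^k,u^k\rangle+\gamma\beta\langle\zeta^k,g^k\rangle .
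$$
Sum over $k<S$, and use $|\langle\zeta^k,g^k\rangle|\le2B^2$ together with Lemmas A.1 and B.2. We obtain
$$
\mathbb Ef(x^S)+\frac1\gamma\,\mathbb E\sum_{k<S}\|x^{k+1}-x^k\|^2\le f(x^0)+2\gamma\beta WT\le2\Delta.\tag{9}
$$
The last step uses (1) and $T\le2\Delta/(\gamma\eta^2)$.

If $S<2T$, then $f(x^S)\ge\frac\mu2(R-1)^2=6\Delta/q$. Hence $\mathbb P(S<2T)\le q/3$.

**Stationarity.** As in [5, 7], we average gradients over the memory of the buffer. Let $N=\tau\lceil1/\beta\rceil$. Then $p\le\tau\le N\le2\tau/\beta\le T$.

Put $d_l=\|x^{l+1}-x^l\|\mathbf 1_{0\le l<S}$ and $U_l=\|u^l\|\mathbf 1_{0\le l\le S}$. Each value of a core's buffer persists for at most $\tau$ indices, so $\sum_lU_l^2\le\tau\gamma^{-2}\sum_ld_l^2$. By (9), for uniform $k$ and any fixed offset $o$,
$$
\mathbb E\,d_{k+o}\le\sqrt2\,\gamma\eta,\qquad\mathbb E\,U_{k+o}\le\sqrt{2\tau}\,\eta .
$$
Define
$$
P=\sum_{l=k-\tau}^{k+N-1}d_l,\qquad
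V=\frac\beta\gamma P+U_k+U_{k+N}+\beta\Big\|\sum_{k\le l<\min\{k+N,S\}}\zeta^l\Big\| .
$$
Then $\mathbb EP\le5\tau\eta\gamma/\beta=q\delta/20$. Lemma A.1 and (1) bound the mean of the noise term by $\tau\eta$. Hence $\mathbb EV\le9\tau\eta\le q\epsilon/10$. By Markov's inequality, with probability at least $1-q$ we have
$$
S=2T,\qquad P\le\delta,\qquad V\le\epsilon .
$$

On this event, all reads used by the writes $k,\dots,k+N-1$ lie within distance $P$ of $x^k$. Core $i$ performs $N_i\ge1/\beta$ of these writes. Let $G^i$ be the average of $\bar g$ over the corresponding reads. By Lemma 2.1(a), $G^i\in\partial_\delta f(x^k)$. Summing (8) gives
$$
N_iG^i_{I_i}=\Big[\frac{x^k-x^{k+N}}\gamma+\frac m\beta(u^{k+N}-u^k)-\sum_{l=k}^{k+N-1}\zeta^l\Big]_{I_i}.
$$
The blocks are disjoint and $1/N_i\le\beta$, so $\|\sum_iG^i_{I_i}\|\le V\le\epsilon$.

Finally, (1) permits $\beta=\tilde\Omega(\eta^2/(n^2\tau^2LB))$, which gives the stated bound on $T$. ∎

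### B.3 Properties of Block-Wise Stationary Points

We prove Theorem 3.2, using the constants of the box $Q_{R+2}$. Let $H=\sum_iG^i_{I_i}$ be as in Definition 2.1, so that $\|H\|\le\epsilon$. Put
$$
\Omega=\sup_{\|x'-x\|\le2\delta}\|\bar g(x')-\bar g(x)\| .
$$
Since $\nabla f=\bar g$ almost everywhere, $\partial_\delta f(x)$ lies in the closed convex hull of these vectors $\bar g(x')$. Thus every $G\in\partial f(x)$ satisfies
$$
\|G\|\le\epsilon+2\sqrt n\,\Omega.\tag{10}
$$

Move from $x$ to $x'$ one coordinate at a time, with coordinate $j$ last. Lemma 2.1(d) with $s=\frac23$ gives $|x_j|\,|\bar g_j(x')-\bar g_j(x)|\le K\delta^{2/3}$. Therefore
$$
|x_j|\,|G_j-H_j|\le K\delta^{2/3}.\tag{11}
$$

**Part (i).** The first claim follows from (11). For the second, use the same sample at $x$ and $x'$. The entry $c_v$ can differ only if $|z_v(x)|\le K\delta$. By Lemma B.1 with $s=\frac12$, this has probability at most $K\sqrt{\delta/|b_v|}$. If no entry differs, the gradients are within $K\delta$. Hence $\Omega\le K\sqrt{\delta/b_{\min}}$, and (10) applies.

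**Part (ii).** We show that $\Omega\le K\epsilon$.

*Step 1: units are nearly balanced.* For hidden $v$, let $\mathrm{in}_v$ be the norm of its incoming weights and bias, and let $\mathrm{out}_v$ be the norm of its outgoing weights. By (4) and $z\sigma'(z)=\sigma(z)$,
$$
\sum_{j\text{ into }v}x_j(g_j-\mu x_j)=z_v\lambda_v=\sum_{j\text{ out of }v}x_j(g_j-\mu x_j).
$$
This is the homogeneity identity behind the balancing results of [16]. Take expectations, and apply (11) to $G=\bar g(x)$. Since $\delta^{2/3}\le\epsilon^2$,
$$
\mu\,|\mathrm{in}_v^2-\mathrm{out}_v^2|\le\epsilon(\mathrm{in}_v+\mathrm{out}_v)+K\epsilon^2 .
$$
If $\mathrm{out}_v\ge\epsilon$, division gives $|\mathrm{in}_v-\mathrm{out}_v|\le K\epsilon$. So there is $t\in[\epsilon,K\epsilon]$ such that
$$
\mathrm{out}_v\ge t\quad\Longrightarrow\quad\mathrm{in}_v\ge\mathrm{out}_v/2.\tag{12}
$$

*Step 2: units with large outgoing weights avoid their kinks.* Call $v$ *heavy* if $\mathrm{out}_v\ge(2\sqrt n)^Dt$. By (12), a heavy unit has an incoming parameter of magnitude at least $\mathrm{out}_v/(2\sqrt n)$. If this parameter is a weight from a hidden unit, that unit has outgoing norm at least as large as this weight, and we repeat.

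We obtain a backward path ending at a bias or an input. It has at most $D-1$ parameters, each of magnitude at least $\epsilon$. Along each edge $v'\to v''$ of the path, Lemma B.1 and the absence of an atom give
$$
\mathbb E|z_{v''}|^{-1/2}\le K\epsilon^{-1/2}\,\mathbb E|h_{v'}|^{-1/2}.
$$
For hidden $v'$, we have $|h_{v'}|\ge\alpha|z_{v'}|$. At the end of the path, use the bias bound of Lemma B.1 or the input bound of Assumption 2.2. Hence $\mathbb E|z_v|^{-1/2}\le K\epsilon^{-(D-1)/2}$, and
$$
\mathbb P(|z_v|\le K\delta)\le K\sqrt{\delta/\epsilon^{D-1}}\le K\epsilon .
$$

*Step 3: the gradient is stable.* Use the same sample at $x$ and at a point $x'$ with $\|x'-x\|\le2\delta$. Outside an event of probability $K\epsilon$, the entries $c_v$ agree at all heavy units. At any other hidden unit, (4) gives $|\lambda_v|\le K\epsilon$ at both points.

Backward induction in (4) now shows that, outside this event, every $\lambda_v$ differs by at most $K\epsilon$ between the two points. The same then holds for $g$. On the exceptional event, the difference is at most $2B$. Thus $\Omega\le K\epsilon$, and (10) proves (ii).

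The final statement of the theorem follows by letting $\epsilon\to0$ with $\delta=\epsilon^{D+1}$. ∎

### B.4 Convergence with Probability One

We prove Theorem 3.3 using the following deterministic consequence of [17, Theorem 3.2].

> Let $F$ be a locally bounded set-valued map with closed graph and nonempty convex values, and let $X^{r+1}=X^r+\Gamma_rY^r+E^r$. Suppose that:
>
> - $X^r$ and $Y^r$ are bounded, and $\sum_rE^r$ converges;
> - $\Gamma_r>0$, $\sum_r\Gamma_r=\infty$ and $\sum_r\Gamma_r^2<\infty$;
> - $\operatorname{dist}(Y^r,F(\bar x))\to0$ along every subsequence with $X^r\to\bar x$;
> - $f$ is continuous, bounded below, nonincreasing along solutions of $\dot x\in F(x)$, and nonconstant along those starting outside $F^{-1}(0)$;
> - the complement of $f(F^{-1}(0))$ is dense in $\mathbb R$.
>
> Then $f(X^r)$ converges, and every limit point of $X^r$ lies in $F^{-1}(0)$.

Take
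$$
F(x)=\Big\{-\sum_i\pi_iG^i_{I_i}:\ \pi_i\in[\tau^{-2},1],\ G^i\in\partial f(x)\Big\}.
$$
This map has the required regularity, and its zeros are the block-wise stationary points.

**The recursion.** Let $\gamma^k$ be the step used by write $k$. By (8),
$$
x^{k+1}=x^k-\gamma^k\bar g(\hat x^k)_{I^k}-\gamma^k\zeta^k+\frac m\beta\gamma^k(u^{k+1}-u^k).
$$
Consider each core in its own time. Its noise series, restricted to reads in $Q_R$, is an $L^2$-bounded martingale for each integer $R$. The noise series therefore converges almost surely on bounded runs. On such runs the buffers are bounded, so the series of buffer differences converges by Dirichlet's test.

Let $X^r=x^{r\tau}$, and let $\Gamma_r$ be the sum of the steps of the writes $r\tau,\dots,(r+1)\tau-1$. The local counters of these writes lie between $r+1$ and $(r+1)\tau$. Hence $\Gamma_r$ has order $(r+1)^{-a}$, and each block receives a share of at least $\tau^{-2}$ of it. The reads of these writes are within $o(1)$ of $X^r$. Lemma 2.1(a) and the closed graph of $\partial f$ now give the first three hypotheses.

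**Descent.** By Lemma 2.1(d), $\bar g_j$ is continuous wherever $x_j\ne0$. At such a point, all elements of $\partial f(x)$ have $j$-th entry $\bar g_j(x)$.

Let $x(t)$ be a solution of the inclusion. For almost every $t$, we have $\dot x_j(t)=0$ for each $j$ with $x_j(t)=0$. Also, for almost every $t$, $(f\circ x)'(t)=\langle G,\dot x(t)\rangle$ for some $G\in\partial f(x(t))$. In this inner product we may therefore replace $G$, block by block, by any other subgradients. Choosing those that define $\dot x(t)$ gives
$$
(f\circ x)'(t)=-\sum_i\pi_i\|G^i_{I_i}\|^2 .
$$
This is nonpositive, and it is negative outside the closed set $F^{-1}(0)$.

**Critical values.** On each set with a fixed sign pattern, the restriction of $f$ is $C^1$, by Lemma 2.1(b) and (d). A block-wise stationary point has $\bar g_j(x)=0$ whenever $x_j\ne0$. It is therefore a critical point of one of these finitely many restrictions.

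On each box, $f$ is a finite sum of parametric integrals of bounded globally subanalytic functions. Such integrals are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ by [18], a fact used in the same way in [19]. A definable $C^1$ function has finitely many critical values. Hence $f(F^{-1}(0))$ is countable.

All the hypotheses hold. Since $\|x^{k+1}-x^k\|\to0$, the conclusion extends from $X^r$ to $x^k$. Under Assumption 2.2, Theorem 3.2 gives $\partial f(\bar x)=\{0\}$ at every limit point $\bar x$. Boundedness and the closed graph of $\partial f$ then imply $\max_{G\in\partial f(x^k)}\|G\|\to0$. ∎
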